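# Overparametrization and the fate of gradient flow: an exact recovery threshold in simple neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a wide network with quadratic activations, the Hessian at a random point can detect a planted teacher from very few samples. Whether training ever finds the teacher is a different question, because it concerns times that diverge with the dimension. We answer it for spherical gradient flow on the amplitude loss. There are $\alpha N$ Gaussian samples in dimension $N$, the student has large constant width, and the teacher is any multi-index model whose target $A$ takes finitely many positive values. From a random start, the flow acquires a macroscopic overlap with the teacher if $\alpha>\alpha_{\rm GF}$, and its overlap stays small at all times if $\alpha<\alpha_{\rm GF}$, where
$$\alpha_{\rm GF}=\max\{1/v,\ v/D^2\},\qquad v=\mathbb E(1-A)^2,\qquad D=\big(\lambda_{\max}\,\mathbb E[A(uu^\top-I)]\big)_+ ,$$
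and $u$ is the vector of teacher pre-activations. The first term is a memorization capacity. The second is the BBP transition of the threshold states, whose energy we also determine. For phase retrieval with finely rounded labels the threshold tends to $1/(2-2\sqrt{2/\pi})\approx2.474$. Squaring the targets lowers it to the information-theoretic value $1/2$.

## 1 Introduction

Statistical physics offers a precise scenario for gradient flow in high-dimensional inference. The flow first descends to a plateau of uninformative marginal minima, the threshold states. It later finds the signal if the Hessian of these states has developed a negative outlier through a Baik–Ben Arous–Péché (BBP) transition [5], and it stays trapped otherwise. For phase retrieval this scenario was proposed in [2] and refined in [3, 4]. It rests on replica and Kac–Rice computations and on simulations.

Annesi, Bocchi and Cammarota [1] asked how overparametrization enters this picture. For a student with $p$ quadratic units and a teacher with $p^*$, they computed the BBP transition of the Hessian at initialization. They found that it can be pushed down to $p^*/2$ samples per dimension as $p\to\infty$. They left open the effect of width on the second transition, that of the threshold states, which should decide whether training succeeds.

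Rigorous work has approached this question from two sides. On one side are sufficient conditions for recovery from a random start: $N\,\mathrm{polylog}\,N$ samples [6], or $CN$ samples with an unspecified constant for modified losses [7] and mildly overparametrized students [8, 9]. On the other is dynamical mean-field theory [10], which is exact but covers only bounded times, during which an even teacher is not learned. The closest work is that of Montanari and Wang [11]. They locate the BBP transition of the Hessian along the trajectory, also at large width, and state the link between this spectral threshold and the later behaviour of gradient descent as an open problem. Other regimes of quadratic networks are studied in [12–14]. Sharp thresholds from a random start are known for approximate message passing [15]. We know of none for gradient flow on a nonconvex regression loss with linearly many samples.

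In this work we prove such a threshold, in closed form and in the order of limits of [1]: first $N\to\infty$, then large $p$. The main difficulty is to show that a noiseless flow, which has no mechanism for leaving saddles, reaches the bottom of the uninformative region in a time independent of $N$. At infinite width the flow lives on a tree. We show that the signs of its residuals eventually freeze. From then on the evolution preserves positivity, and this excludes every saddle.

## 2 The model

The inputs $x^\mu\sim\mathcal N(0,I_N)$, $\mu=1,\dots,M$, are independent, and $M/N\to\alpha\in(0,\infty)$. The teacher has $p^*$ orthonormal directions, which we take to be the first coordinates, and $u^\mu\in\mathbb R^{p^*}$ denotes these coordinates of $x^\mu$. Each sample has a target $A^\mu$, which is a fixed function of $u^\mu$ and possibly of independent noise. Unless stated otherwise, **$A$ takes finitely many values $A_1,\dots,A_k>0$** and is not identically $1$. This covers classification, and regression with labels stored at finite precision.

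The student is a matrix $W\in\mathbb R^{N\times p}$ of Frobenius norm $\|W\|=1$. Its pre-activations are $\lambda_\mu=W^\top x^\mu\in\mathbb R^p$ and its output is $\hat y^\mu=|\lambda_\mu|^2$. Up to rescaling this is the network of [1]. We use the amplitude loss and, as in [2, 3], spherical gradient flow:
$$L(W)=\frac1{2N}\sum_{\mu=1}^M\big(|\lambda_\mu|-A^\mu\big)^2,\qquad \dot W=-\operatorname{grad}L(W)=-(H-\beta)W. \tag{1}$$
Here
$$H=\frac1N\sum_\mu\Big(1-\frac{A^\mu}{|\lambda_\mu|}\Big)x^\mu x^{\mu\top},\qquad \beta=\langle W,HW\rangle .$$
The starting point is uniform on the sphere and independent of the data. For $p\ge2$ the flow almost surely avoids the points where $L$ is not smooth (Lemma 10).

The overlap is $m(W)=\|W_\parallel\|$, where $W_\parallel$ consists of the first $p^*$ rows of $W$. Initially it is of order $N^{-1/2}$.

The quadratic teacher of [1] has labels $y=|u|^2/p^*$. For it we also consider the loss used there,
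$$L_a(W)=\frac1{2N}\sum_\mu\frac{(\hat y^\mu-y^\mu)^2}{a+y^\mu},\qquad a>0 .$$

## 3 Results

We state the results here and give all proofs in Appendices A–E.

### 3.1 The gradient-flow transition

Let $v=\mathbb E(1-A)^2$, and let $D$ be the positive part of the largest eigenvalue of $\mathbb E[A(uu^\top-I)]$. Define
$$\alpha_{\rm fit}=\frac1v,\qquad \alpha_{\rm TS}=\frac v{D^2}\in(0,\infty],\qquad \alpha_{\rm GF}=\max\{\alpha_{\rm fit},\alpha_{\rm TS}\},$$
$$R=\sqrt{\alpha v},\qquad E_{\rm th}=\tfrac12(R-1)_+^2 .$$

**Theorem 1.** *Fix $\alpha$ and the law of $(A,u)$. For every $\varepsilon>0$ there are $T$ and $p_0$ such that, for every width $p\ge p_0$, the following hold with probability tending to one as $N\to\infty$. The width may be constant or may depend on $N$.*

*(a) The flow reaches the plateau: $|L(W(T))-E_{\rm th}|\le\varepsilon$, and $m(W(t))\le\varepsilon$ for $t\le T$.*

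*(b) If $\alpha<\alpha_{\rm GF}$, then $\sup_{t\ge0}m(W(t))\le\varepsilon$. If $\alpha<\alpha_{\rm fit}$, the loss moreover tends to zero exponentially, at a rate independent of $N$ and $p$.*

*(c) If $\alpha>\alpha_{\rm GF}$, then $W(t)$ converges and $m(W(\infty))\ge m_0$. The constant $m_0>0$ depends only on $\alpha$ and the law of $(A,u)$.*

There are thus two ways to fail. Below $\alpha_{\rm fit}$ the student memorizes the data and stops. Above $\alpha_{\rm fit}$ it reaches a plateau of positive energy. At large width the curvature there is governed by $H^\circ-\beta^\circ$, where
$$H^\circ=\frac1N\sum_\mu c^\circ(A^\mu)\,x^\mu x^{\mu\top},\qquad c^\circ(A)=\frac{(R-1)(1-A)}{A+R-1}, \tag{2}$$
and $\beta^\circ$ is the limiting multiplier. Appendix D shows that the smallest eigenvalue of $H^\circ-\beta^\circ$ is at least $-o(1)$ for $\alpha<\alpha_{\rm TS}$, and at most a negative constant for $\alpha>\alpha_{\rm TS}$. So $\alpha_{\rm TS}$ is the BBP transition of the threshold states.

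### 3.2 The quadratic teacher

Partition $(0,\infty)$ into finitely many intervals, at least two. Let the rounded label $\bar y$ be the conditional mean of $y=|u|^2/p^*$ given its interval. Set
$$\alpha_*=\frac1{2-2\,\mathbb E\sqrt y},\qquad \mathbb E\sqrt y=\sqrt{\frac2{p^*}}\;\frac{\Gamma((p^*+1)/2)}{\Gamma(p^*/2)} .$$
Thus $\alpha_*\approx2.474$ for $p^*=1$ and $\alpha_*\approx4.395$ for $p^*=2$.

**Corollary 2.** *For the natural target $A=\sqrt{\bar y}$ one has $\alpha_{\rm GF}=1/(2-2\mathbb E\sqrt{\bar y})$. For the squared target $A=\bar y$ one has $\alpha_{\rm GF}=1/\operatorname{Var}\bar y$. As $\bar y\to y$ in $L^2$, these thresholds tend to $\alpha_*$ and to $p^*/2$, respectively.*

For phase retrieval, $1/2$ is the information-theoretic limit of weak recovery [16]. Hence for every $\alpha>1/2$, least-squares training of a constant-width network on suitable targets weakly recovers the signal from a random start. Formula (2) explains why. For $A=y$ and $p^*=1$, the weight $c^\circ$ is a negative multiple of $(y-1)/(y+\sqrt{2\alpha}-1)$, which is the optimal spectral preprocessing of Mondelli and Montanari [16]. One could already reach $1/2$ with a loss designed to imitate power iteration (see [11]). Here the optimal matrix is built by the residuals of the regression.

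For unrounded labels and for the loss of [1] we prove the recovery half, and we show that $\alpha_*$ is sharp for the landscape.

**Theorem 3.** *Consider the quadratic teacher with exact labels. Let the loss be either $L$ with $A=\sqrt y$, or $L_a$ with any $a>0$. With probability tending to one:*

*(a) If $\alpha>\alpha_*$ and $p\ge p_0$, spherical gradient flow converges to a point with $m\ge m_0>0$.*

*(b) If $\alpha<\alpha_*$ and $p\ge p_0(\varepsilon)$, there is a point whose loss and overlap are both at most $\varepsilon$.*

For comparison, the transition for $p=p^*=1$ and $a=0.01$ is estimated numerically at $4.03$ in [3].

### 3.3 Mechanism of the proof

Samples with the same target form a Wishart matrix, and these $k$ matrices are asymptotically free. At large width the flow therefore follows a deterministic flow on a $k$-ary tree, in which edges of type $j$ carry the residual of class $j$. The argument has four steps.

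1. At a nearly stationary point, a class with zero residual is decoupled, so its amplitude must be close to $1$. This is incompatible with fitting $A_j\ne1$. Hence the residuals eventually stop changing sign.
2. Frozen signs can be gauged away on a tree. The evolution then preserves positivity, and a Donsker–Varadhan inequality forces the loss down to $E_{\rm th}$. Below $\alpha_{\rm fit}$ it also bounds the condition number of the propagator for all times.
3. A local gradient inequality when $\alpha<\alpha_{\rm fit}$, and an energy barrier otherwise, confine the finite network forever.
4. Above $\alpha_{\rm GF}$ the plateau is unstable. All stable points lie strictly below it, and all points strictly below it are informative.

## 4 Conclusion and Discussion

We have determined when gradient flow on a wide quadratic network finds its teacher.

**The threshold-state scenario holds at large width, once memorization is included.** When the plateau has positive energy, its BBP transition decides the outcome at infinite time. When it has zero energy, the flow stops before any instability can act.

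**An informative initial landscape does not imply learning.** With natural targets in phase retrieval, training needs almost five times the data at which the best initial Hessian of [1] detects the teacher. With squared targets the two transitions $\alpha_{\rm fit}$ and $\alpha_{\rm TS}$ merge, and this gap closes.

**Some questions remain open.** Our proof of trapping uses finitely many target values and the amplitude loss. We have not proved trapping for exact continuous labels or for $L_a$. We do not bound the escape time above the threshold, which should be of order $\log N$. The width $p_0$ is not explicit, and the transition at small fixed width is unknown.

## References

[1] B. L. Annesi, D. Bocchi, C. Cammarota. Overparametrization bends the landscape: BBP transitions at initialization in simple neural networks. arXiv:2510.18435.

[2] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Complex dynamics in simple neural networks: understanding gradient flow in phase retrieval. NeurIPS 2020.

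[3] T. Bonnaire, G. Biroli, C. Cammarota. The role of the time-dependent Hessian in high-dimensional optimization. arXiv:2403.02418.

[4] A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779.

[5] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab. 33 (2005).

[6] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Math. Program. 176 (2019).

[7] J.-F. Cai, M. Huang, D. Li, Y. Wang. Solving phase retrieval with random initial guess is nearly as good as by spectral initialization. Appl. Comput. Harmon. Anal. 58 (2022).

[8] A. D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636.

[9] A. D. McRae. Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes. arXiv:2511.19045.

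[10] M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.

[11] A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.

[12] S. Sarao Mannelli, E. Vanden-Eijnden, L. Zdeborová. Optimization and generalization of shallow neural networks with quadratic activation functions. NeurIPS 2020.

[13] S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.

[14] D. Bocchi, T. Regimbeau, C. Lucibello, L. Saglietti, C. Cammarota. Escape dynamics and implicit bias of one-pass SGD in overparameterized quadratic networks. arXiv:2604.03068.

[15] Y. Chen, Y. Shen, X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.

[16] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. Found. Comput. Math. 19 (2019).

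[17] Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. Inf. Inference 9 (2020).

[18] D. Voiculescu. Limit laws for random matrices and free products. Invent. Math. 104 (1991).

[19] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys. 264 (2006).

[20] A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability.* Cambridge, 2006.

[21] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math. 50 (1985).

[22] C. Bardos, L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. Arch. Ration. Mech. Anal. 50 (1973).

[23] M. D. Donsker, S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. Proc. Natl. Acad. Sci. USA 72 (1975).

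[24] N. El Karoui. The spectrum of kernel random matrices. Ann. Statist. 38 (2010).

[25] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. 218 (2008).

[26] M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. Duke Math. J. 45 (1978).

[27] K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48 (1998).

[28] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT 2016.

[29] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT 2017.

## A Random matrices and their free limit

Constants $C$ do not depend on $N$ or $p$. Statements about random objects hold with probability tending to one, and $o(1)$ means convergence to zero in probability. An unmarked norm $\|\cdot\|$ is a Frobenius or Hilbert norm.

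Class $j$ consists of the $M_j$ samples with target $A_j$. Put $\nu_j=\alpha\,\mathbb P(A=A_j)=\lim M_j/N$ and $\Gamma_j=\mathbb E[uu^\top\mid A=A_j]\succ0$. The inputs of class $j$ form the $M_j\times N$ matrix $X_j=(X_j^\parallel,Z_j)$, where $X_j^\parallel$ holds the teacher coordinates. Given the targets and the $X_j^\parallel$, the $Z_j$ are independent standard Gaussian matrices.

Let $H_j^N=X_j^\top X_j/N$, and let $H_b^N=N^{-1}\sum_\mu b_\mu x^\mu x^{\mu\top}$ for $b\in\mathbb R^M$. We identify a vector in $\mathbb R^k$ with a vector in $\mathbb R^M$ that is constant on classes. Write $|c|_\nu^2=\sum_j\nu_jc_j^2$ and $\|f\|_N^2=N^{-1}\sum_\mu|f_\mu|^2$. In particular $R=|1-A|_\nu$. The data matrix has operator norm at most $C\sqrt N$, so
$$\|(W^\top x^\mu)_\mu\|_N\le C\|W\|,\qquad \Big\|\frac1N\sum_\mu x^\mu f_\mu^\top\Big\|\le C\|f\|_N,\qquad \|H_b^N\|_{\rm op}\le C\|b\|_\infty. \tag{3}$$

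### A.1 The tree

Let $\mathcal F$ be the real Hilbert space whose orthonormal basis is the set of finite words in the letters $1,\dots,k$. Let $\Omega$ be the empty word, and let $V_j$ be the isometry that prepends the letter $j$. Define
$$\Lambda_j=I+\nu_j^{-1/2}V_j^*,\qquad H_j=\nu_j\Lambda_j^*\Lambda_j,\qquad H_c=\sum_jc_jH_j,\qquad s_j(w)=\|\Lambda_jw\| .$$
Then $H_c$ is a nearest-neighbour operator on a rooted tree. Its entry between the words $\mathbf i$ and $j\mathbf i$ is $c_j\sqrt{\nu_j}$. Its diagonal entry is $\sum_i\nu_ic_i$, plus $c_j$ if the word starts with $j$.

For a unit vector $w$ we have $\sum_j\|V_j^*w\|^2\le1$, so
$$\sqrt{\nu_j}\,|s_j(w)-1|\le\|V_j^*w\|,\qquad |s(w)-1|_\nu\le1. \tag{4}$$
Conversely, if $|\theta|_\nu<1$, the vector $\psi_\theta(j_1\cdots j_n)=\prod_{i}(-\theta_{j_i}\sqrt{\nu_{j_i}})$ belongs to $\mathcal F$, and
$$\Lambda_j\psi_\theta=(1-\theta_j)\psi_\theta. \tag{5}$$

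We will use the following **rotation invariance**. Let the $O_j$ be independent Haar rotations of the orthogonal complements of the columns of the $X_j^\parallel$. Replacing $X_j$ by $O_jX_j$ preserves the law of the data and leaves every $H_j^N$ unchanged.

**Lemma 4.** *Let $P$ be a noncommutative polynomial, $P_N=P(H_1^N,\dots,H_k^N)$ and $\psi=P(H_1,\dots,H_k)\Omega$. Then*
$$\frac1N\operatorname{tr}P_N\to\langle\Omega,\psi\rangle,\qquad \big\|\big(N^{-1/2}|P_N^\top x^\mu|\big)_\mu-s(\psi)\big\|_N\to0 .$$

*Proof.* Independent Wishart matrices are asymptotically free, with free Poisson limits [18, 19]. In the state $\Omega$, the $H_j$ are free Poisson variables of rates $\nu_j$ and are free from each other [20]. The teacher coordinates add a perturbation of bounded rank and norm. This gives the first limit.

For the second, let $B=X_jP_N/\sqrt N$, which has bounded operator norm. By rotation invariance we may replace its $\mu$-th row by $B^\top O_j^\top\mathbf e_\mu$. Up to an error of norm $o(1)$, the vector $O_j^\top\mathbf e_\mu$ is uniform on the unit sphere of a subspace of codimension $p^*$. So the squared row norm equals $\|B\|^2/M_j+o(1)$ in mean square, uniformly in $\mu$. By the first limit,
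$$\|B\|^2/M_j=\operatorname{tr}(P_N^\top H_j^NP_N)/M_j\to s_j(\psi)^2.\qquad\square$$

The lemma extends to limits of polynomials in operator norm, uniform in $N$, such as Dyson series. It also shows that $\langle\Omega,\cdot\,\Omega\rangle$ is a trace on the norm-closed algebra generated by the $H_j$. For $U$ and $B$ in this algebra, therefore,
$$\|UB\Omega\|\le\|B\|_{\rm op}\|U\Omega\|. \tag{6}$$

### A.2 Energy and overlap

For $W$ on the sphere, put $s_j(W)=\|X_jW\|/\sqrt{M_j}$ and $\rho_j(W)=\big(1+\operatorname{tr}W_\parallel^\top(\Gamma_j-I)W_\parallel\big)^{1/2}$.

**Lemma 5.** *Uniformly in $p$ and $W$, with $m=m(W)$,*
$$|s(W)-\rho(W)|_\nu^2\le1-m^2+o(1), \tag{7}$$
$$\sqrt{2L(W)}\ge\sqrt{(R^2-\alpha Dm^2)_+}-\sqrt{1-m^2}-o(1). \tag{8}$$

*Proof.* We use Gordon's inequality [21] in the following form. Suppose centered Gaussian processes satisfy $\mathbb E\mathcal X_{ij}\mathcal X_{i'j'}\ge\mathbb E\mathcal Y_{ij}\mathcal Y_{i'j'}$, with equality when $i=i'$. Then, for deterministic $d$, $\max_i\min_j(\mathcal X_{ij}+d_{ij})$ is stochastically smaller than $\max_i\min_j(\mathcal Y_{ij}+d_{ij})$.

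First let $p=1$ and $W=(a,b)$ with $a\in\mathbb R^{p^*}$. Condition on the targets and the teacher coordinates, and fix a unit vector $t\in\mathbb R^k$. Write $t_j|X_jW|$ as the maximum, if $t_j\ge0$, or the minimum, if $t_j<0$, of $t_j\langle\omega_j,X_jW\rangle$ over unit vectors $\omega_j$. The vector $\omega=(t_j\omega_j)_j$ has norm one. With $Z$ the stacked matrix and independent standard Gaussians $g_0,\mathbf g,\mathbf h$, compare
$$\mathcal X=\langle\omega,Zb\rangle+g_0|b|,\qquad \mathcal Y=|b|\langle\mathbf g,\omega\rangle+\langle\mathbf h,b\rangle .$$
Their covariances differ by $(|b||b'|-\langle b,b'\rangle)(1-\langle\omega,\omega'\rangle)$, which is nonnegative and vanishes when $b=b'$. Hence
$$\max_W\Big[\sum_jt_j\big(|X_jW|-\sqrt{M_j}\rho_j\big)-\sqrt N|b|+g_0|b|\Big]$$
is stochastically at most
$$\max_W\Big[\sum_jt_j\Big(\big|X_j^\parallel a+|b|\mathbf g_j\big|-\sqrt{M_j}\rho_j\Big)+\langle\mathbf h,b\rangle-\sqrt N|b|\Big].$$
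By the law of large numbers this is $o(\sqrt N)$. A finite net of values of $t$ gives (7) for $p=1$.

For general $p$, the quantities $s_j^2$, $\rho_j^2$ and $m^2$ are averages of their values on the normalized columns of $W$, with the squared column norms as weights. Since $(r,r')\mapsto(\sqrt r-\sqrt{r'})^2$ is convex, (7) follows.

The triangle inequality in each class gives $\sqrt{2L}\ge|s-A|_\nu-o(1)$. Next, $\sum_j\nu_j\rho_j^2=\alpha$. Using $\rho_j\le1+(\rho_j^2-1)/2$, we also get $\sum_j\nu_jA_j\rho_j\le\alpha(\mathbb EA+Dm^2/2)$. Thus $|\rho-A|_\nu^2\ge R^2-\alpha Dm^2$, and (8) follows from (7). $\square$

## B The flow at infinite width

On the unit sphere of $\mathcal F$ let $e=s(w)-A$ and $\mathcal L(w)=\frac12|e|_\nu^2$. By (4) and (5), $\inf\mathcal L=E_{\rm th}$. The gradient flow of $\mathcal L$ is
$$\dot w=-(H_c-\beta)w,\qquad c_j=1-\frac{A_j}{s_j(w)},\qquad \beta=\langle w,H_cw\rangle,\qquad w(0)=\Omega. \tag{9}$$
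Since $c_js_j=e_j$, we have $\|\dot w\|+|\beta|\le C|e|_\nu\le C$. With these deterministic coefficients $c(t)$ and $\beta(t)$, define propagators by
$$\dot U=-(H_c-\beta)U,\qquad \dot U_N=-(H_c^N-\beta)U_N,\qquad U(0)=I,\quad U_N(0)=I .$$
Then $w(t)=U(t)\Omega$.

**Proposition 6.** *The solution of (9) exists for all times, with every $s_j>0$, and $\mathcal L(w(t))\to E_{\rm th}$. If $R<1$, then $\int_0^\infty|c(t)|_\nu\,dt<\infty$.*

If some $A_j$ equals $1$, then $s_j=1$ and $c_j=0$ for unit vectors supported on words avoiding $j$, and the flow stays among those vectors. We delete that letter and assume in this appendix that all $A_j\ne1$.

### B.1 Global existence

While the solution exists, the arithmetic–geometric mean inequality gives
$$\frac1N\|U_N(t)\|^2\ge|\det U_N(t)|^{2/N}=\exp\Big(-2\int_0^t\big(N^{-1}\operatorname{tr}H_c^N-\beta\big)\Big).$$
The left side tends to $\|w(t)\|^2=1$. Hence $\int_0^t(\sum_j\nu_jc_j-\beta)\ge0$, which gives $\int_0^t\sum_j\nu_jA_j/s_j\le Ct$. If $s_j$ reached zero at a finite time $t_*$, bounded speed would give $s_j(t)\le C(t_*-t)$, and this integral would diverge. So the solution is global.

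### B.2 The signs of the residuals freeze

**Lemma 7.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that a unit vector $w$, and any $c\in\mathbb R^k$ and $\beta\in\mathbb R$, satisfy*
$$\sum_i\nu_ic_i^2s_i(w)^2=1,\qquad |c_j|\le\delta,\qquad \|(H_c-\beta)w\|\le\delta .$$
*Then $|s_j(w)-1|<\varepsilon$.*

*Proof.* Take a sequence of counterexamples with $\delta\to0$ and $j$ fixed, and replace $c_j$ by zero. The normalization becomes $1+o(1)$, and $\|(H_c-\beta)w\|\le\eta$ for some positive $\eta\to0$. Put
$$z=\beta+\mathrm i\eta,\qquad g=\langle\Omega,(H_c-z)^{-1}\Omega\rangle,\qquad \theta_i=\frac{c_ig}{1+c_ig}.$$

Since $c_j=0$, all edges of type $j$ are cut. Each word starting with $j$ is then the root of its own component, and on that component $H_c$ acts as it does on the component of $\Omega$. We have $\|(H_c-\bar z)^{-1}\Omega\|^2=\operatorname{Im}g/\eta$. Apply Cauchy–Schwarz at each such root and sum over the components. With (4) this gives
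$$\nu_j\varepsilon^2\le\|V_j^*w\|^2\le\frac{\operatorname{Im}g}\eta\,\|(H_c-z)w\|^2\le2\eta\operatorname{Im}g. \tag{10}$$
In particular $|g|\to\infty$.

The subtree below the one-letter word $i$ is a copy of the whole tree with an extra $c_i$ at its root. The Schur complement at $\Omega$ therefore gives
$$\frac1g=-z+\sum_i\frac{\nu_ic_i}{1+c_ig}.$$
Multiplying by $g$, and separately taking imaginary parts, we obtain
$$zg=\sum_i\nu_i\theta_i-1,\qquad \sum_i\nu_i|\theta_i|^2=1-\frac{\eta|g|^2}{\operatorname{Im}g}\le1-\frac{\nu_j\varepsilon^2}2 ,$$
where the inequality uses (10). So $zg$ is bounded, and $\beta\to0$.

Pass to a subsequence along which each $c_i$ converges in $[-\infty,\infty]$, and let $\mathcal I$ be the set of indices with nonzero limit. For $i\in\mathcal I$ we have $\theta_i\to1$. Hence $\nu_{\mathcal I}=\sum_{i\in\mathcal I}\nu_i<1$.

Put $f_i=c_i\sqrt{\nu_i}\Lambda_iw$. Then $f_i\to0$ outside $\mathcal I$, and $\sum_{\mathcal I}\|f_i\|^2\to1$. The ranges of the $V_i$ are orthogonal, so
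$$\|H_cw\|=\Big\|\sum_{i\in\mathcal I}(V_i+\sqrt{\nu_i})f_i\Big\|+o(1)\ge1-\sqrt{\nu_{\mathcal I}}-o(1).$$
This contradicts $\|H_cw\|\le\eta+|\beta|\to0$. $\square$

We claim that **if $\int_0^\infty|e|_\nu\,dt=\infty$, then no $c_j(t)$ vanishes after some finite time.** Take $\delta$ from Lemma 7 for $\varepsilon=\frac12\min_j|A_j-1|$. We apply that lemma to $c/|e|_\nu$ and $\beta/|e|_\nu$. Let $\mathcal L_\infty=\lim_{t\to\infty}\mathcal L(w(t))$.

*Case $\mathcal L_\infty>0$.* For small $\delta'>0$, the condition $|e_j|\le\delta'$ implies both $|s_j-1|\ge\varepsilon$ and $|c_j|\le\delta|e|_\nu$. The lemma then gives $\|\dot w\|>\delta\sqrt{2\mathcal L_\infty}$. Since $e_j$ is Lipschitz in time, each of its zeros is followed by an interval of fixed length on which $|e_j|\le\delta'$. On that interval the loss drops by a fixed amount. So the zeros cannot extend to infinity.

*Case $\mathcal L_\infty=0$.* We use a Dirichlet quotient, as in [22]. Let $r=(\sqrt{\nu_j}e_j)_j$, which never vanishes because the integral diverges, and let $\hat r=r/|r|$. Let $J$ be the differential of $r$ on the sphere, so that $\dot w=-J^*r$ and $\dot r=-JJ^*r$. Put $\Theta=\|J^*\hat r\|^2=\|\dot w\|^2/|r|^2$.

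Since $s_j\to A_j>0$, we have $\|\dot J\|_{\rm op}\le C\|\dot w\|=C|r|\sqrt\Theta$. Differentiation gives
$$\frac{d|r|}{dt}=-\Theta|r|,\qquad \dot\Theta=-2|(JJ^*-\Theta)\hat r|^2+2\langle J^*\hat r,\dot J^*\hat r\rangle\le C|r|\Theta .$$
In the time $\tau=\int_0^t|r|$, which tends to infinity, these relations give $\int\Theta\,d\tau<\infty$ and $d\Theta/d\tau\le C\Theta$. Hence $\Theta(\tau)\le e^C\int_{\tau-1}^\tau\Theta\to0$. Once $\Theta\le\delta^2$, Lemma 7 excludes $c_j=0$, since that would mean $s_j=A_j$. The claim is proved.

### B.3 Positivity

Suppose that every $c_j(t)$ has a constant sign $\sigma_j\in\{\pm1\}$ for $t\ge t_0$. Multiply the basis vector $j_1\cdots j_n$ by $\prod_i(-\sigma_{j_i})$. In the new basis, every edge of the tree carries a strictly negative entry of $H_{c(t)}$.

Let $\varphi(t)=U(t)U(t_0)^{-1}\Omega$. It solves $\dot\varphi=-(H_c-\beta)\varphi$ with $\varphi(t_0)=\Omega$. On any bounded time interval, adding a constant to the generator makes all its entries nonnegative. The Dyson series then shows that all coordinates of $\varphi(t)$ are strictly positive for $t>t_0$. By (6), $\|\varphi(t)\|\le\|U(t_0)^{-1}\|_{\rm op}$ for all $t$.

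Let $\psi$ be a finitely supported unit vector. On each edge $\{\mathbf i,\mathbf i'\}$,
$$\psi_{\mathbf i}^2\frac{\varphi_{\mathbf i'}}{\varphi_{\mathbf i}}+\psi_{\mathbf i'}^2\frac{\varphi_{\mathbf i}}{\varphi_{\mathbf i'}}\ge2\psi_{\mathbf i}\psi_{\mathbf i'} .$$
Summing against the negative edge weights gives the inequality of Donsker and Varadhan [23]:
$$\frac d{dt}\sum_{\mathbf i}\psi_{\mathbf i}^2\log\varphi_{\mathbf i}=\beta-\sum_{\mathbf i}\psi_{\mathbf i}^2\frac{(H_c\varphi)_{\mathbf i}}{\varphi_{\mathbf i}}\ge\beta-\langle\psi,H_c\psi\rangle .$$
The sum being differentiated is finite at time $t_0+1$ and bounded above at all times. Therefore
$$\sup_{t\ge t_0+1}\int_{t_0+1}^t\sum_j\nu_jc_j\big(s_j(w)^2-s_j(\psi)^2\big)\,dt'<\infty. \tag{11}$$

*End of the proof of Proposition 6.* If $\mathcal L_\infty=0$, then $E_{\rm th}=0$. If $\mathcal L_\infty>0$, the signs freeze. The function $q\mapsto\frac12(\sqrt q-A_j)^2$ is convex, with derivative $c_j/2$ at $q=s_j(w)^2$. So the integrand in (11) is at least $2(\mathcal L_\infty-\mathcal L(\psi))$. Hence $\mathcal L_\infty\le\mathcal L(\psi)$ for a dense set of $\psi$, and $\mathcal L_\infty=E_{\rm th}$.

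Now let $R<1$, and suppose that $\int|e|_\nu\,dt=\infty$. The signs freeze. For small $\delta>0$ the vector $\theta=1-A+\delta\sigma$ has $|\theta|_\nu<1$. Normalizing a truncation of $\psi_\theta$ gives a finitely supported unit $\psi$ with $\sigma_j(A_j^2-s_j(\psi)^2)\ge\delta'>0$ for every $j$.

Since $c_j(s_j(w)^2-A_j^2)\ge0$, the integrand in (11) is at least $\delta'\sum_j\nu_j|c_j|\ge|e|_\nu/C$. This is a contradiction. So $|e|_\nu$ is integrable, and so is $|c|_\nu$, because $s_j\to A_j>0$. $\square$

## C Finite width: the plateau and trapping

Write $W(0)=G/\|G\|$, where $G$ has independent $\mathcal N(0,1/(Np))$ entries.

### C.1 Bounded times

**Lemma 8.** *For each $T$, the quantities*
$$\sup_{t\le T}\|W(t)-U_N(t)G\|,\qquad \sup_{t\le T}m(W(t)),\qquad |L(W(T))-\mathcal L(w(T))|$$
*are at most $C_Tp^{-1/2}+o(1)$.*

*Proof.* Let $\tilde W=U_NG$, with pre-activations $\tilde\lambda_\mu$, and let $\eta(t)=\|(|\tilde\lambda_\mu|)_\mu-s(w(t))\|_N$. Given the data, $|\tilde\lambda_\mu|$ is distributed as $N^{-1/2}|U_N^\top x^\mu|\,\chi_p/\sqrt p$. Lemma 4 gives $\mathbb E_G\,\eta(t)^2\le C_T/p+o(1)$. Both $\eta(T)$ and $\int_0^T\eta$ are $C_T$-Lipschitz in $G$. By Gaussian concentration they are at most $C_Tp^{-1/2}+o(1)$.

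For $s>0$ and $\lambda\ne0$,
$$\Big|\frac\lambda{|\lambda|}-\frac{\tilde\lambda}s\Big|\le\frac{2|\lambda-\tilde\lambda|+\big||\tilde\lambda|-s\big|}s .$$
The $s_j(w(t))$ are bounded below on $[0,T]$. With $\Delta=W-\tilde W$, (3) then gives
$$\|HW-H_c^N\tilde W\|\le C_T(\|\Delta\|+\eta).$$
The multipliers of (1) and (9) are $N^{-1}\sum_\mu|\lambda_\mu|(|\lambda_\mu|-A^\mu)$ and $\sum_j\nu_js_j(s_j-A_j)$. They differ by at most $C(\|\Delta\|+\eta)+o(1)$, and so do the two losses. Since $\Delta(0)=o(1)$, Gronwall's lemma gives the first and third bounds.

Finally, $\mathbb E_G\|\tilde W_\parallel(t)\|^2\le C_T/N$ and $\tilde W$ is Lipschitz in time. This gives the second bound. $\square$

Proposition 6 and Lemma 8 prove **Theorem 1(a)**.

### C.2 A local gradient inequality

**Lemma 9.** *For every $K$ there are $\gamma,\delta>0$ and $p_1$ with the following property. Let $p\ge p_1$, and let $U$ be independent of $G$ with $\|U^{\pm1}\|_{\rm op}\le K$. Then every smooth point $W$ with $L(W)\le\delta$ and $\|W-UG\|\le\delta$ satisfies*
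$$\|\operatorname{grad}L(W)\|\ge\gamma\sqrt{2L(W)} .$$

*Proof.* Here $C$ may depend on $K$, but not on $\gamma$. For a set $B$ of samples, let $Q_B$ be the projection onto the orthogonal complement of $\{x^\mu:\mu\in B\}$. We need three facts.

(i) There is $\delta_0>0$ such that, for all $|B|\le\delta_0N$ and all $f$,
$$\Big\|\frac1N\sum_{\mu\in B}x^\mu f_\mu^\top\Big\|\ge\tfrac12\|f\mathbf 1_B\|_N .$$
This is the Gaussian tail bound for the smallest singular value, with a union bound over $B$.

(ii) For all $b\in\mathbb R^M$ and $\zeta\in\mathbb R$,
$$N^{-1}\|H_b^N-\zeta I\|^2\ge(\|b\|_N^2+\zeta^2)/C .$$
Indeed, by [24, Theorem 2.1], the matrix with entries $(x^\mu\cdot x^{\mu'}/N)^2$ equals $I+\mathbf 1\mathbf 1^\top/N+o(1)$ in operator norm. Also $|x^\mu|^2/N\to1$ uniformly. So the traceless part of $H_b^N$ contributes $(1+o(1))\|b\|_N^2$. The scalar part contributes $(N^{-1}\operatorname{tr}H_b^N-\zeta)^2$, and $|N^{-1}\operatorname{tr}H_b^N|\le C\|b\|_N$.

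(iii) Fix $\gamma$ and $t$, and let $p$ be large. Then, for all $B$ and all $b,\zeta$ with $\|b\|_\infty,|\zeta|\le t$, the matrix $Y=Q_B(H_b^N-\zeta)U$ satisfies
$$\big|\,\|YG\|-N^{-1/2}\|Y\|\,\big|\le\gamma .$$
For one choice of $(B,b,\zeta)$, a deviation of $\gamma/2$ has probability at most $2\exp(-\gamma^2Np/(Ct^2))$ by Gaussian concentration. There are $2^M$ sets $B$, and a net of mesh $\gamma/C$ for $(b,\zeta)$ has at most $(Ct/\gamma)^{M+1}$ points. For large $p$ the union bound applies.

We now split the residual into a sparse and a spread part, in the spirit of [25]. Suppose $\|\operatorname{grad}L\|<\gamma\sqrt{2L}$. Put $f_\mu=(|\lambda_\mu|-A^\mu)/\sqrt{2L}$, so that $\|f\|_N=1$, and let $n_\mu=\lambda_\mu/|\lambda_\mu|$. Then, with $\zeta=\beta/\sqrt{2L}$,
$$\Big\|\frac1N\sum_\mu f_\mu x^\mu n_\mu^\top-\zeta W\Big\|<\gamma,\qquad |\zeta|\le C. \tag{12}$$

Let $n=\lceil\gamma^{-2}\rceil$, $t_0=\max\{1,\delta_0^{-1/2}\}$ and $t_{i+1}=t_i/\gamma$. For some $i<n$, the entries with $t_i<|f_\mu|\le t_{i+1}$ have total $\|\cdot\|_N$-norm at most $\gamma$. Put
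$$F=\{\mu:|f_\mu|\le t_i\},\qquad B=\{\mu:|f_\mu|>t_{i+1}\},\qquad\text{so that}\quad |B|\le N/t_{i+1}^2\le\delta_0N .$$
Choose $\delta\le\gamma/t_n$ so small that $t_n\sqrt{2\delta}\le\frac12\min_jA_j$. On $F$ the $|\lambda_\mu|$ are then bounded above and below. So $b_\mu=\mathbf 1_F(\mu)f_\mu/|\lambda_\mu|$ satisfies $\|b\|_\infty\le Ct_i$ and $\|f\mathbf 1_F\|_N\le C\|b\|_N$.

Applying $Q_B$ to (12) gives $\|Q_B(H_b^N-\zeta)W\|\le C\gamma$. Replacing $W$ by $UG$ costs at most $Ct_i\delta\le C\gamma$. By (iii) with $t=Ct_n$, and the bound on $U^{-1}$,
$$N^{-1}\|Q_B(H_b^N-\zeta)\|^2\le C\gamma^2 .$$
Removing $Q_B$ adds at most $(|B|/N)\,Ct_i^2\le C\gamma^2$. By (ii), $\|f\mathbf 1_F\|_N+|\zeta|\le C\gamma$. Returning to (12) and using (i), we also get $\|f\mathbf 1_B\|_N\le C\gamma$. Thus $1=\|f\|_N\le C\gamma$, which is false for small $\gamma$. $\square$

### C.3 Proof of Theorem 1(b)

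*Case $R<1$.* Since $|\beta|\le C|c|_\nu$, Proposition 6 gives
$$\|U_N(T)^{\pm1}\|_{\rm op}\le K=\exp\Big(C\int_0^\infty|c|_\nu\,dt\Big),$$
and $K$ **does not depend on $T$**. Take $\gamma$ and $\delta$ from Lemma 9. Choose $T$ large and then $p$ large. By Lemma 8 we can arrange that $m\le\varepsilon/2$ on $[0,T]$, and that
$$\|W(T)-U_N(T)G\|<\delta/2,\qquad L(W(T))\le\delta,\qquad \sqrt{2L(W(T))}\le\tfrac\gamma2\min\{\delta,\varepsilon\}.$$
As long as $W(t)$ stays within $\delta$ of $U_N(T)G$,
$$\frac d{dt}\sqrt{2L}=-\frac{\|\dot W\|^2}{\sqrt{2L}}\le-\gamma\|\dot W\|\le-\gamma^2\sqrt{2L}.$$
The length of the trajectory after time $T$ is therefore at most $\frac12\min\{\delta,\varepsilon\}$, so it never leaves that ball. The overlap stays below $\varepsilon$, and the loss decays exponentially.

*Case $R\ge1$ and $\alpha<\alpha_{\rm TS}$.* Put $\kappa=\alpha D/R=\sqrt{\alpha/\alpha_{\rm TS}}<1$ and $q=1-\sqrt{1-m^2}\ge m^2/2$. Then
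$$R^2-\kappa Rm^2=(R-\kappa q)^2+\kappa q^2(R-\kappa)\ge(R-\kappa q)^2 .$$
So (8) gives, on the whole sphere,
$$\sqrt{2L(W)}\ge\sqrt{2E_{\rm th}}+\tfrac12(1-\kappa)\,m(W)^2-o(1).$$
By part (a), the overlap is small up to a time at which the loss is arbitrarily close to $E_{\rm th}$. The loss never increases, so the overlap remains small afterwards. $\square$

## D Recovery above the threshold

### D.1 The flow ends near the global minimum

**Lemma 10.** *Fix $N,p\ge2$ and data with all $x^\mu\ne0$ and $A^\mu>0$. For almost every starting point, the flow never meets $\Sigma=\{W:\lambda_\mu=0\text{ for some }\mu\}$. It converges to a critical point outside $\Sigma$ with positive semidefinite Riemannian Hessian.*

*Proof.* In this proof, constants depend on $N$, $p$ and the data. The Euclidean Laplacian of $|\lambda_\mu|$ is $(p-1)|x^\mu|^2/|\lambda_\mu|$. So the divergence on the sphere satisfies
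$$\operatorname{div}(-\operatorname{grad}L)\ge-C+C^{-1}\sum_\mu|\lambda_\mu|^{-1}. \tag{13}$$

We first argue as in [26]. Before the hitting time $t_*$ of $\Sigma$, the Jacobian of the flow is at least $e^{-Ct}$. Since $|\lambda_\mu|^{-1}$ is integrable on the sphere, $\int_0^{T\wedge t_*}|\lambda_\mu|^{-1}dt$ has a finite average over starting points. On a trajectory where $\lambda_\mu$ reaches zero by time $T$, this integral diverges, because the speed is bounded. So $t_*=\infty$ almost everywhere.

Gradient trajectories of a positive semialgebraic $C^1$ function on a bounded open set have finite length [27, Theorem 2]. Apply this to $1+L(W/\|W\|)$ on an annulus with $\Sigma$ removed. It follows that $W(t)$ converges.

If the limit lies in $\Sigma$, then (13) shows that the divergence is at least $1$ after some integer time $n$. From time $n$ on, the flow expands the set of such trajectories by at least $e^{t-n}$. The sphere has finite volume, so this set is null. Outside $\Sigma$, the center-stable manifold theorem and a countable covering show that the critical points with a negative Hessian eigenvalue attract a null set, as in [28]. $\square$

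For $S\succeq0$ with trace one, define $L[S]$ by replacing $|\lambda_\mu|^2$ with $x^{\mu\top}Sx^\mu$ in (1). This function is convex, and its gradient at $WW^\top$ is $H/2$. The next lemma adapts to the sphere an argument from [29, 8, 9].

**Lemma 11.** *For $p\ge3$, every limit point in Lemma 10 satisfies $L(W)\le\min_SL[S]+C/p$.*

*Proof.* Put $c_\mu=1-A^\mu/|\lambda_\mu|$ and $n_\mu=\lambda_\mu/|\lambda_\mu|$. The Hessian in a tangent direction $Y$ is
$$\operatorname{tr}Y^\top(H-\beta)Y+\frac1N\sum_\mu(1-c_\mu)(n_\mu\cdot Y^\top x^\mu)^2 .$$
For unit vectors $f\in\mathbb R^N$ and $\xi\in\mathbb R^p$, take
$$Y=f\xi^\top-(f^\top W\xi)W. \tag{14}$$
Since $(H-\beta)W=0$, the first term is $f^\top(H-\beta)f$. For uniform $\xi$,
$$\mathbb E_\xi(n_\mu\cdot Y^\top x^\mu)^2\le\frac2p\big((f\cdot x^\mu)^2+|\lambda_\mu|^2\big).$$
Using (3), $|\beta|\le C$ and $N^{-1}\sum_\mu A^\mu|\lambda_\mu|\le C$, we get
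$$0\le f^\top(H-\beta)f+\frac2p\big(C-f^\top(H-\beta)f\big).$$
So $H-\beta\succeq-C/p$. By convexity, $L[S]\ge L(W)+\frac12\operatorname{tr}((H-\beta)S)\ge L(W)-C/p$. $\square$

### D.2 The BBP transition of the plateau

Let $R>1$ and $\kappa=\alpha D/R$. Put
$$\theta^\circ=\frac{1-A}R,\qquad s^\circ=1-\theta^\circ>0,\qquad g^\circ=\frac1{R-1}.$$
The point $s^\circ$ is the unique point of the ball in (4) nearest to $A$. By Proposition 6, $s(w(t))\to s^\circ$. The limiting weights $c_j^\circ=1-A_j/s_j^\circ$ are those in (2), and
$$1+g^\circ c_j^\circ=1/s_j^\circ>0,\qquad \beta^\circ=\sum_j\nu_jc_j^\circ s_j^{\circ2}=\Big(\sum_j\nu_j\theta_j^\circ-1\Big)\Big/g^\circ .$$
Minimizing over $s$ shows that $c_j^\circ s^2+(s-\rho)^2/g^\circ\ge\theta_j^\circ\rho^2/g^\circ$ for all real $s,\rho$. Sum this with weights $\nu_j$ and use (7). For every unit vector $f\in\mathbb R^N$,
$$f^\top(H^\circ-\beta^\circ)f\ge(R-1)(1-\kappa)\,m(f)^2-o(1). \tag{15}$$
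So there is no negative outlier when $\kappa<1$. For any $\kappa$, the block $H_\perp$ of $H^\circ$ orthogonal to the teacher satisfies $H_\perp\succeq\beta^\circ-o(1)$. The same argument with (4) gives $H_{c^\circ}\succeq\beta^\circ$ on $\mathcal F$.

**Lemma 12.** *If $R>1$ and $\kappa>1$, there is $\delta>0$ such that $\min_SL[S]\le E_{\rm th}-\delta$.*

*Proof.* We first construct an unstable direction. This is the outlier computation for spectral methods [16, 17], carried out on the tree. For $0<g\le g^\circ$ put
$$\theta_j=\frac{gc_j^\circ}{1+gc_j^\circ},\qquad z=\frac{\sum_j\nu_j\theta_j-1}g .$$
For $g<g^\circ$ we have $|\theta|_\nu<1$ and $dz/dg=(1-|\theta|_\nu^2)/g^2>0$, so $z<\beta^\circ$. Using (5) and $\psi_\theta=\Omega-\sum_j\theta_j\sqrt{\nu_j}V_j\psi_\theta$, one finds $(H_{c^\circ}-z)^{-1}\Omega=g\psi_\theta$.

Rotate the teacher coordinates so that the first one attains $D$. Let $\mathbf u\in\mathbb R^M$ be the corresponding column of the data, and let $\mathsf C=\operatorname{diag}(c^\circ(A^\mu))$. Let $f$ have teacher part $(1,0,\dots,0)$ and remaining part $-(H_\perp-z)^{-1}Z^\top\mathsf C\mathbf u/N$. Then
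$$f^\top(H^\circ-z)f=\frac1N\mathbf u^\top\mathsf T\mathbf u-z,\qquad \mathsf T=\mathsf C-\frac1N\mathsf CZ(H_\perp-z)^{-1}Z^\top\mathsf C .$$
Given the targets, $\mathsf T$ is independent of $\mathbf u$ and has bounded operator norm. Its law is invariant under separate rotations of the classes. Hence, with $\mathsf T_{jj}$ its diagonal blocks,
$$\frac1N\mathbf u^\top\mathsf T\mathbf u=\sum_j(\Gamma_j)_{11}\,\frac{\operatorname{tr}\mathsf T_{jj}}N+o(1).$$
Approximating the resolvent by polynomials and using the free limit,
$$\frac{\operatorname{tr}\mathsf T_{jj}}N\to\nu_jc_j^\circ-c_j^{\circ2}g\,\langle\Omega,H_j\psi_\theta\rangle=\nu_jc_j^\circ-c_j^{\circ2}g\,\nu_j(1-\theta_j)=\frac{\nu_j\theta_j}g .$$
Therefore
$$f^\top(H^\circ-z)f\to\frac1g\Big(1+\sum_j\nu_j\theta_j\big((\Gamma_j)_{11}-1\big)\Big).$$
As $g\uparrow g^\circ$, this tends to $(1-\kappa)/g^\circ<0$. Fix $g<g^\circ$ for which it is negative, and normalize $f$. We obtain $f^\top H^\circ f\le z<\beta^\circ$.

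Next, $f$ is a function of the $H_j^N$. By rotation invariance, $X_jf$ is the sum of a bounded linear combination of the teacher columns and a uniformly oriented vector of norm $O(\sqrt N)$ in their orthogonal complement. So $h_\mu=f\cdot x^\mu$ satisfies $N^{-1}\sum_\mu h_\mu^4\le C$.

Finally, let $S_T=U_N(T)U_N(T)^\top/\|U_N(T)\|^2$. By Lemma 4, for large $T$ its amplitudes $(x^{\mu\top}S_Tx^\mu)^{1/2}$ are within $\varepsilon$ of $s^\circ$ in $\|\cdot\|_N$. For $0<q\le\frac12$, the amplitudes of $S=(1-q)S_T+qff^\top$ are then within $\varepsilon$ of $((1-q)s^{\circ2}+qh^2)^{1/2}$. The function $r\mapsto\frac12(\sqrt r-A_j)^2$ has bounded second derivative for $r\ge s_j^{\circ2}/2$. Taylor's formula gives
$$L[S]\le E_{\rm th}+\frac q2(z-\beta^\circ)+Cq^2+C\varepsilon+o(1).$$
Choose $q$ small and then $\varepsilon$ small. $\square$

*Proof of Theorem 1(c).* The condition $\alpha>\alpha_{\rm GF}$ means that $R>1$ and $\kappa>1$. By Lemmas 10–12, for large $p$ the flow converges to a point with $L\le E_{\rm th}-\delta/2$. By (8), that point satisfies
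$$\sqrt{(R^2-\alpha Dm^2)_+}\le1+\sqrt{2E_{\rm th}-\delta}+o(1).$$
Since $1+\sqrt{2E_{\rm th}-\delta}<R$, this forces $m\ge m_0>0$, with $m_0$ independent of $p$. $\square$

## E The quadratic teacher

*Proof of Corollary 2.* Since $\mathbb E[uu^\top\mid y]=yI$ and $\mathbb E\bar y=1$, any target that is a function of $\bar y$ has
$$\mathbb E[A(uu^\top-I)]=\mathbb E[(A-1)(\bar y-1)]\,I .$$
For $A=\sqrt{\bar y}$ we get $v=2-2\mathbb E\sqrt{\bar y}$ and $D=\mathbb E[(A-1)^2(A+1)]\ge v$, so $\alpha_{\rm GF}=1/v$. For $A=\bar y$ we get $v=D=\operatorname{Var}\bar y$. Finally, $\operatorname{Var}y=2/p^*$. $\square$

*Proof of Theorem 3(a).* Lemmas 10 and 11 use only that the targets are positive with $\|A\|_N\le C$. The teacher has zero loss. So the amplitude flow with $A=\sqrt y$ ends at a point with $L\le C/p$.

The loss $L_a$ is a polynomial, so its flow almost surely converges to a critical point with positive semidefinite Hessian, as in Lemma 10. Put $c_\mu=(\hat y^\mu-y^\mu)/(a+y^\mu)$ and $\beta=\langle W,H_c^NW\rangle$. In the direction (14) the Hessian equals
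$$2f^\top(H_c^N-\beta)f+\frac4N\sum_\mu\frac{(\lambda_\mu\cdot Y^\top x^\mu)^2}{a+y^\mu}.$$
Average over $\xi$, and over $f$ among the $p^*$ teacher directions. Using $\hat y(y+\hat y)\le4y^2+3(\hat y-y)^2$, we get
$$0\le-4L_a+\frac8{pN}\sum_\mu\frac{\hat y^\mu(y^\mu+\hat y^\mu)}{a+y^\mu}\le-4L_a+\frac8p(C+6L_a).$$
So $L_a\le C/p$ for $p\ge24$. Since $(\sqrt{\hat y}-\sqrt y)^2\le|\hat y-y|$, Cauchy–Schwarz gives $L\le C\sqrt{L_a}\le Cp^{-1/2}$.

Because $\alpha>\alpha_*$, we can choose a rounding so fine that the target $\sqrt{\bar y}$ has $R>1+3\eta$, where $\eta^2=\alpha\,\mathbb E(\sqrt y-\sqrt{\bar y})^2$. For either flow and large $p$, the amplitude loss $\bar L$ of the limit point with respect to this target satisfies $\sqrt{2\bar L}\le2\eta$. Then (8) gives $\alpha Dm^2\ge R^2-(1+2\eta)^2-o(1)$, which is bounded away from zero. $\square$

*Proof of Theorem 3(b).* By Jensen's inequality $\mathbb E\sqrt{\bar y}\ge\mathbb E\sqrt y$, so $\alpha<\alpha_{\rm fit}$ for every rounded target $\sqrt{\bar y}$. Theorem 1(b) provides a point with $m\le\varepsilon$ and $\hat y^\mu=\bar y^\mu$ for all $\mu$. With respect to the exact labels, this point has
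$$L=\frac\alpha2\,\mathbb E(\sqrt y-\sqrt{\bar y})^2+o(1),\qquad L_a\le\frac\alpha{2a}\,\mathbb E(y-\bar y)^2+o(1).$$
Both are below $\varepsilon$ for a fine enough rounding. $\square$
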